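# A Short Termination Proof for the Forward/Reverse Auction Algorithm for Asymmetric Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas and Castañon showed that, for a feasible asymmetric assignment problem and any ε > 0, their combined forward/reverse auction algorithm terminates with a feasible assignment satisfying ε-complementary slackness. We give a short, self-contained proof of this theorem, under the same initial conditions and for any order of bidding. Weak duality bounds a certain sum of profits and prices from below, whereas endless bidding in either direction would make that sum arbitrarily negative.

**Keywords:** Assignment, auction algorithm, reverse auction, termination, weak duality.

## 1. Introduction

In the asymmetric assignment problem, each of $m$ persons must receive a different one of $n>m$ objects, and the total benefit is to be maximized. The auction algorithm of Bertsekas [2] lets persons compete for objects by raising prices. The reverse auction of Bertsekas, Castañon, and Tsaknakis [4] lets objects compete for persons by lowering prices. Bertsekas and Castañon [3] alternate between the two, keeping the prices of assigned objects at or above a threshold $\lambda$. Their main theorem [3, Proposition 5] states that, on a feasible problem, this method terminates with a feasible assignment satisfying ε-complementary slackness. The difficulty is that $\lambda$ itself may fall, so it provides no evident lower bound on prices.

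The proof in [3], which is the only earlier proof of this theorem known to us, has three parts. Termination of forward bidding is referred to the literature. Reverse bidding from a feasible assignment is handled by showing that $\lambda$ is then constant. For the remaining reverse bidding, persons and objects are classified according to whether their profits and prices diverge, and the eventual assignments within these classes are shown to contradict feasibility. This last part infers that an object with bounded price ends up assigned, a step that appears to require every eligible object to be selected sooner or later.

Here a single inequality replaces all three parts, and it also gives the usual optimality guarantee. There is no classification of persons and objects, no argument about paths or neighborhoods in the graph, and no separate case for a feasible assignment. The main observation is that whenever $\lambda$ is reduced, the $n-m+1$ cheapest objects are unassigned. This is one more object than a feasible assignment leaves out, and the extra price is what bounds $\lambda$ from below.

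The inequality is ordinary weak duality, written for a partial assignment. Bounding the dual variables of unassigned nodes by comparison with a complete assignment is an idea familiar from the scaling analysis of Gabow and Tarjan [5]; see Ramshaw and Tarjan [7] for unbalanced graphs. Assadi, Liu, and Tarjan [1] use a related summation for an unweighted auction. Khosla and Anand [6] analyze the forward auction from zero prices by means of alternating paths. None of these works concerns the moving threshold of [3]. From [3] we retain the elementary properties of the iterations (with a shorter verification), the remark that an unbounded profit forces $\lambda\to-\infty$, and the count of switches between the two directions. Our contribution is the use of the inequality in Propositions 3 and 4. No outside result is needed in the proofs.

Section 2 states the problem and proves the inequality. Section 3 describes the algorithm and proves the theorem, which is Proposition 5.

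## 2. Asymmetric assignment problems

There are $m$ persons, $n>m$ objects, and a set $\mathcal A$ of admissible person-object pairs, called arcs. Arc $(i,j)$ has a real benefit $a_{ij}$, and we let $C=\max_{(i,j)\in\mathcal A}|a_{ij}|$. The sets
$$A(i)=\{j\mid (i,j)\in\mathcal A\},\qquad B(j)=\{i\mid (i,j)\in\mathcal A\}$$
are assumed nonempty. An *assignment* $S$ is a set of arcs, no two of which share a person or an object. Its total benefit is denoted by $a(S)$. The persons and objects occurring in $S$ are *assigned*. We call $S$ *feasible* if $|S|=m$, and we call the problem feasible if it has such an assignment.

Each person $i$ carries a real *profit* $\pi_i$, and each object $j$ a real *price* $p_j$. We write $\pi(I)=\sum_{i\in I}\pi_i$ and $p(J)=\sum_{j\in J}p_j$. Throughout, $\epsilon>0$ is fixed. The following notion comes from [4].

**DEFINITION 1.** *The ε-complementary slackness (ε-CS) conditions on $S$ and $(\pi,p)$ are*
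$$\pi_i+p_j\ge a_{ij}-\epsilon\qquad\text{for all }(i,j)\in\mathcal A,\tag{1a}$$
$$\pi_i+p_j=a_{ij}\qquad\text{for all }(i,j)\in S,\tag{1b}$$
$$p_j\le p_k\qquad\text{for all unassigned }j\text{ and assigned }k.\tag{1c}$$

The next proposition is the inequality on which the proof rests.

**PROPOSITION 1.** *Let $M$ be a feasible assignment, and let $R$ be the set of $n-m$ objects that it leaves out. Let $S$ and $(\pi,p)$ satisfy (1a) and (1b), and let $U$ and $F$ be the sets of persons and of objects unassigned under $S$. Then*
$$\Delta:=\pi(U)+p(F)-p(R)\ \ge\ a(M)-a(S)-m\epsilon\ \ge\ -m(2C+\epsilon).\tag{2}$$

*Proof.* Add up all profits and all prices. Grouped by the pairs of $S$, the total equals $a(S)+\pi(U)+p(F)$, by (1b). Grouped by the pairs of $M$, it is at least $a(M)-m\epsilon+p(R)$, by (1a). This gives the first inequality. The second holds because $M$ and $S$ have at most $m$ arcs each. **Q.E.D.**

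If $S$ is feasible and (1c) also holds, then $U$ is empty and $F$ consists of $n-m$ cheapest objects, so $\Delta\le0$. Thus (2) contains the known guarantee [4]: $S$ is within $m\epsilon$ of optimal, and is optimal if the benefits are integers and $\epsilon<1/m$.

## 3. The forward/reverse auction algorithm and its termination

The algorithm of [3] maintains $S$, $(\pi,p)$, and a real threshold $\lambda$. We call this state *valid* if it satisfies (1a), (1b), and
$$p_j\ge\lambda\qquad\text{for all assigned objects }j.\tag{3}$$
The algorithm may start from any valid state.

### 3.1. Forward and reverse iterations

Each iteration selects an arc $(i,j)$ and either *succeeds* or *fails*. On success, $(i,j)$ enters $S$ and replaces the pair, if there is one, that contained $i$ or $j$. On failure, $S$ is unchanged. The choice of bidder and the breaking of ties are arbitrary.

**Forward iteration.** Choose an unassigned person $i$. Let $j$ maximize $a_{ik}-p_k$ over $k\in A(i)$, and let $w$ be the maximum over $k\in A(i)\setminus\{j\}$. Set
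$$\pi_i:=w-\epsilon,\qquad p_j:=\max\{\lambda,\ a_{ij}-w+\epsilon\}.\tag{4}$$
The iteration succeeds if $a_{ij}-w+\epsilon\ge\lambda$, and fails otherwise.

**Reverse iteration.** Choose an unassigned object $j$ with $p_j>\lambda$. Let $i$ maximize $a_{hj}-\pi_h$ over $h\in B(j)$, let $\beta=a_{ij}-\pi_i$, and let $\gamma$ be the maximum over $h\in B(j)\setminus\{i\}$.

1. If $\beta\ge\lambda+\epsilon$, the iteration succeeds. Set
$$p_j:=\max\{\lambda,\gamma-\epsilon\},\qquad \pi_i:=a_{ij}-\max\{\lambda,\gamma-\epsilon\}.\tag{5}$$
2. If $\beta<\lambda+\epsilon$, the iteration fails. Set $p_j:=\beta-\epsilon$. If more than $n-m$ objects now have prices strictly below $\lambda$, reduce $\lambda$ to the $(n-m)$th smallest price.

A bidder may have only one arc. In that case $w$ is any real number with $w\le a_{ij}-p_j$, or $\gamma$ is any value in $[-\infty,\beta]$, respectively. The choice $w=-\infty$, which [3] also allows and which produces infinite prices, is covered in Section 3.5.

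**PROPOSITION 2.** *Every iteration takes a valid state to a valid state. Moreover:*

(a) *A forward iteration raises $p_j$ by at least $\epsilon$ and does not raise $\pi_i$. If it fails, then $j$ is unassigned and its new price is $\lambda$.*

(b) *A reverse iteration raises neither $p_j$ nor $\lambda$. If it succeeds, it raises $\pi_i$ by at least $\epsilon$. If it fails, it strictly lowers $p_j$.*

*Proof.* Bars denote values after the iteration.

In a forward iteration, $w\le a_{ij}-p_j\le\pi_i+\epsilon$ by (1a). Hence $\bar\pi_i\le\pi_i$ and $\bar p_j\ge a_{ij}-w+\epsilon\ge p_j+\epsilon$. On failure, $\lambda=\bar p_j>p_j$, so $j$ is unassigned by (3). This proves (a). Since only $\pi_i$ can decrease, (1a) needs checking only on the arcs at $i$. It holds on $(i,j)$ by (4), and on the others by the definition of $w$.

In both cases of a reverse iteration we have
$$\gamma-\epsilon\le\bar p_j\le\beta-\epsilon\le p_j,$$
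the last inequality being (1a). On success, $\bar\pi_i=a_{ij}-\bar p_j\ge a_{ij}-\beta+\epsilon=\pi_i+\epsilon$. On failure, $\bar p_j<\lambda<p_j$. Any new threshold is a price below $\lambda$, so (b) follows. Now (1a) needs checking only on the arcs at $j$. It holds on $(i,j)$ because $\bar\pi_i+\bar p_j$ is $a_{ij}$ or $a_{ij}-\epsilon$, and on the others because $\bar p_j\ge\gamma-\epsilon$.

In either direction, a pair that stays in $S$ keeps its profit and price, and a pair that enters $S$ satisfies (1b) and (3) by (4) or (5). As $\lambda$ does not rise, (1b) and (3) are preserved. **Q.E.D.**

For a feasible problem, we fix a feasible assignment $M$ from now on. By Propositions 1 and 2, the quantity $\Delta$ is at least $-m(2C+\epsilon)$ after every iteration.

### 3.2. Purely forward bidding

**PROPOSITION 3.** *For a feasible problem, there is no infinite sequence of forward iterations starting from a valid state.*

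*Proof.* Suppose there is one. Profits never rise and prices never fall. Assigned objects stay assigned, so an object in $F$ has either its starting price or the price $\lambda$. Hence all terms of $\Delta$, namely $\pi_i$ for $i\in U$, $p_k$ for $k\in F$, and $-p_k$ for $k\in R$, are bounded above by one constant.

Some object $j$ receives infinitely many bids, so $p_j\to\infty$ and $j$ eventually leaves $F$. Each later bid for $j$ succeeds and puts its previous holder into $U$. By (1b), that person's profit is at most $C-p_j$, where $p_j$ is the price before the bid. Along these bids one term of $\Delta$ tends to $-\infty$, and therefore so does $\Delta$. This contradicts (2). **Q.E.D.**

### 3.3. Purely reverse bidding

In the next proposition the starting assignment may be feasible or not.

**PROPOSITION 4.** *For a feasible problem, there is no infinite sequence of reverse iterations starting from a valid state.*

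*Proof.* Suppose there is one. Prices never rise. Assigned persons stay assigned, so a person in $U$ still has its starting profit. Hence some constant $Q\ge0$ bounds from above all prices and all profits of persons in $U$.

A failure leaves $\pi$ unchanged and strictly lowers $p_j$ to $\beta-\epsilon$, a value determined by $j$ and $\pi$. So no object can fail twice without an intervening success, and there are infinitely many successes. Consequently some person $i$ becomes assigned and has $\pi_i\to\infty$. Since (1b) and (3) give $\pi_i\le C-\lambda$, it follows that $\lambda\to-\infty$.

Consider the end of an iteration that reduces the threshold, and let $\lambda'$ be the old threshold. The $n-m+1$ cheapest objects have prices below $\lambda'$. They all lie in $F$ by (3), because this iteration changed neither $S$ nor the price of an assigned object. The cheapest $n-m$ of them have total price at most $p(R)$, since $|R|=n-m$. Bounding the price of the remaining one by $\lambda'$, and every other term of $\pi(U)+p(F)$ by $Q$, we obtain
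$$\Delta\le\lambda'+(m+n)Q.$$
Since $\lambda'\to-\infty$ along these iterations, this contradicts (2). **Q.E.D.**

### 3.4. The combined algorithm

The algorithm of [3] starts at Step 1, or at Step 3 if the initial assignment is already feasible.

**Step 1 (forward cycle).** Perform forward iterations until $|S|$ has increased. Go to Step 3 if $S$ is feasible, and to Step 2 otherwise.

**Step 2 (reverse cycle).** Perform reverse iterations until $|S|$ has increased or no unassigned object has a price above $\lambda$. Go to Step 3 if $S$ is feasible, and to Step 1 otherwise.

**Step 3 (final reverse cycle).** Perform reverse iterations until no unassigned object has a price above $\lambda$, and stop.

We can now prove the theorem of Bertsekas and Castañon.

**PROPOSITION 5.** *For a feasible problem, any $\epsilon>0$, and any valid initial state, the combined algorithm stops after finitely many iterations. Its final assignment is feasible and satisfies the ε-CS conditions (1a)–(1c) together with the final $(\pi,p)$.*

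*Proof.* By Propositions 2–4, each execution of a step is finite. No iteration decreases $|S|$, and each execution of Step 1 increases it. Hence Step 1 is executed at most $m$ times, and the algorithm reaches and completes Step 3 with $S$ feasible. The final state is valid, so (1a) and (1b) hold. If $j$ is unassigned and $k$ is assigned, the stopping rule and (3) give $p_j\le\lambda\le p_k$, which is (1c). **Q.E.D.**

### 3.5. Alternative forms of the iterations

*Other threshold rules.* The proofs use only that $\lambda$ never rises, and that it falls only after a failed reverse iteration that leaves more than $n-m$ prices below it. The size of the reduction is irrelevant and may be zero. Proposition 5 therefore also covers the algorithm with constant $\lambda$ in [3, Section 3.5].

*Infinite bids.* If a person with no second choice uses $w=-\infty$, then (4) gives $p_j=+\infty$ and $\pi_i=-\infty$. Conditions (1a) and (1b) must then be read as holding on arcs into objects of infinite price. With this reading, Proposition 5 reduces to the finite case as follows.

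Call a pair formed by a bid with $w=-\infty$ *frozen*, and likewise its two members. We claim that frozen pairs stay in $S$ and that frozen persons have arcs only to frozen objects. As long as this holds, $M$ must give all the frozen objects to the frozen persons, so deleting both leaves a feasible problem with the same value of $n-m$. Each remaining person thus has an object of finite price and bids for such an object, with $w=-\infty$ only if there is exactly one. Each remaining object has arcs only to remaining persons. The next iteration is therefore an iteration for the reduced problem, and it preserves the claim.

A freezing iteration changes no variables outside the new pair, so the reduced state stays valid. There are at most $m$ such iterations. Between them, and after the last one, Propositions 2–4 apply to the reduced problem. The proof of Proposition 5 then goes through unchanged.
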